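# Enumeration Is Asymptotically Optimal for Semidefinite Representations of Polynomial Curves in 0/1 Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X\subseteq\{0,1\}^n$ be nonempty. Consider the cone of tuples $(q_0,\dots,q_n)$ of univariate polynomials of degree at most $2d$ such that $\sum_i x_iq_i(t)\le q_0(t)$ for all $x\in X$ and all real $t$. Imposing one sum-of-squares condition for each $x$ gives a semidefinite representation of order $(d+1)|X|$. We prove that every semidefinite representation, with any number of auxiliary variables, has order at least $(1-2n/\sqrt{d+1})(d+1)|X|$, and at least $\sqrt{|X|}$ as soon as $d\ge n$. These lower bounds also hold when $t$ is restricted to a nondegenerate interval. Thus the compact formulations of the $\ell_1$ norm, of eigenvalue sums, and of optimal paths, trees and assignments have no exact counterparts of size polynomial in $n$ and $d$ when the data depend polynomially on one parameter. The proof rests on a converse to the tensor product construction of Papp and Alizadeh. For any finite dimensional closed convex cone, its polynomial curves of degree at most $2d$ form a semidefinite representable set exactly when they form a linear preimage of the sum-of-squares cone of a suitable algebra tensored with univariate polynomials.

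## 1 Introduction

Consider a closed convex cone $\mathcal K$ in a finite dimensional real space $E$, and the cone of *$\mathcal K$-nonnegative polynomials*

$$\mathcal P_{\mathcal K,2d}[t]=\{p(t)=p_0+\dots+p_{2d}t^{2d}\mid p_i\in E,\ p(t)\in\mathcal K\text{ for all }t\in\mathbb R\}.$$

Papp and Alizadeh [20, Theorem 12] deduced from Youla's theorem that this cone is semidefinite representable (SD-representable) whenever $\mathcal K$ is defined by a linear matrix inequality (LMI) without auxiliary variables. An LMI of order $m$ leads to a representation of order $(d+1)m$. Much of the modeling power of semidefinite programming, however, comes from auxiliary variables, which can replace an exponentially large description by a small one. In this paper we ask how much of that power remains when the data are polynomials in $t$.

We first show that the tensor product algebras of [20] account for every case in which $\mathcal P_{\mathcal K,2d}[t]$ is SD-representable. They also determine the asymptotic growth in $d$ of the least order of a representation (Theorem 4).

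We then compute this growth for the cones

$$\mathcal K_X=\{(q_0,q)\in\mathbb R\times\mathbb R^n\mid \langle x,q\rangle\le q_0\text{ for all }x\in X\},\qquad \emptyset\ne X\subseteq\{0,1\}^n.$$

Writing $\operatorname{sd}$ for the least order of a representation, we prove in Theorem 8 that

$$\Big(1-\frac{2n}{\sqrt{d+1}}\Big)(d+1)|X|\ \le\ \operatorname{sd}\big(\mathcal P_{\mathcal K_X,2d}[t]\big)\ \le\ (d+1)|X|, \tag{1}$$

and that the order is at least $\sqrt{|X|}$ already for $d\ge n$. The upper bound comes from listing the elements of $X$. When $d/n^2$ is large, no structure in $X$ allows a saving of even a fixed percentage. The following examples show the scope of this result.

1. (Curves in the $\ell_1$ cone.) For numbers, the constraint $\sum_{i=1}^n|q_i|\le q_0$ can be written with $2n$ linear inequalities. For polynomials of degree $2n$ it can still be tested in polynomial time, but every semidefinite representation has order at least $2^{n/2}$.

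2. (Polynomial matrix pencils.) A bound on the sum of the $k$ largest eigenvalues of a symmetric $n\times n$ matrix has a representation of order $O(n)$ [2]. For a matrix polynomial on the real line, the least order is asymptotic to $(d+1)\binom nk$ as $d/n^2\to\infty$.

3. (Parametric combinatorial optimization.) A bound on the optimal weight of a spanning tree or an assignment has a compact linear formulation. For polynomial weights of large degree, one block for each tree or assignment is essentially the best possible.

Exponential bounds persist if any number of second order, exponential and power cone constraints is allowed at no cost. For the $\ell_1$ cone they also persist under a pointwise relative error of $1/(2n^2)$.

We now review the closest earlier work. Nesterov [18] gave the semidefinite description of sum-of-squares (SOS) functions, and [20] extended it to algebras. Ahmadi and El Khadir [1] showed that polynomial solutions of growing degree approach the optimum of a strictly feasible time-varying semidefinite program. Kapelevich, Coey and Vielma [14] studied a compact inner approximation of the polynomial $\ell_1$ constraint.

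As for lower bounds, Averkov [4] proved that the standard LMIs for scalar SOS cones have optimal order. That order does not exceed the dimension of the cone. Lee, Raghavendra and Steurer [16] obtained superpolynomial bounds for cut and related polytopes. Recent preprints give exponential bounds for constraint satisfaction relaxations [15] and for the perfect matching polytope [19]. Those results concern sets that are difficult without a parameter. In (1) the cone $\mathcal K_X$ may have a very small linear formulation, and the bound determines the leading constant as well as the exponent.

Several ingredients of the proof have earlier sources. We start from the factorization argument of Gouveia, Parrilo and Thomas [13]. Examining a factorization near a generic point, on a vanishing scale, is the method by which Scheiderer [21] and Fawzi [11] showed that certain sets have no semidefinite representation. We refine it so that it preserves the order of the representation. Our test polynomials use weights familiar from Viro's patchworking [22], and our dimension count uses the rescaling of Barthe [5] and Forster [12]. The central new observation is that an SOS decomposition of these test polynomials must contain products of arbitrarily many coordinates of $x$, although the polynomials are affine in $x$.

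## 2 Algebraic preliminaries

Throughout, $\Delta\subseteq\mathbb R$ is an interval with nonempty interior. We write $E_d[t]$ for the polynomials of degree at most $d$ with coefficients in $E$. The cone $\mathcal P_{\mathcal K,\Delta,2d}[t]$ consists of the elements of $E_{2d}[t]$ that map $\Delta$ into $\mathcal K$.

A *semidefinite representation of order $r$* of a set $C$ is a description

$$C=\{\pi(y)\mid F(y)\succcurlyeq0\}, \tag{2}$$

where $y$ ranges over a finite dimensional affine space, $\pi$ and $F$ are affine, and $F(y)$ is a real symmetric $r\times r$ matrix. Several LMIs count with the sum of their orders, and linear equations are free. The least order is $\operatorname{sd}(C)$, which is $\infty$ if there is no representation. Affine images and nonempty affine preimages do not increase $\operatorname{sd}$.

As in [20], an *algebra* $(A,B,\diamond)$ is a symmetric bilinear map $\diamond\colon A\times A\to B$ of finite dimensional spaces. We do not require the products to span $B$. The algebra is *formally real* if $\sum_ia_i\diamond a_i=0$ forces every $a_i=0$. Its sums of squares form the cone $\Sigma_\diamond$, a linear image of the positive semidefinite matrices of order $\dim A$. The tensor product with univariate polynomials is $(A_d[t],B_{2d}[t],\diamond)$, and its SOS cone is $\Sigma_{\diamond\otimes2d}[t]$.

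**Definition 1.** A formally real algebra $(A,B,\diamond)$, together with a linear map $\iota\colon E\to B$, *certifies $\mathcal K$ in degree $2d$* if $\iota^{-1}(\Sigma_\diamond)\subseteq\mathcal K$ and $\iota p\in\Sigma_{\diamond\otimes2d}[t]$ for every $p\in\mathcal P_{\mathcal K,2d}[t]$. The least possible $\dim A$ is denoted by $\alpha_d(\mathcal K)$, which is $\infty$ if no such algebra exists.

For a certifying algebra, $\mathcal P_{\mathcal K,2d}[t]=\iota^{-1}(\Sigma_{\diamond\otimes2d}[t])$. Therefore

$$\operatorname{sd}\big(\mathcal P_{\mathcal K,2d}[t]\big)\le(d+1)\,\alpha_d(\mathcal K). \tag{3}$$

Leading terms of squares cannot cancel in a formally real algebra. Hence a certifying algebra also works in lower degrees, and $\alpha_d(\mathcal K)$ is nondecreasing in $d$.

**Proposition 2** (Youla [23]). *A real symmetric matrix polynomial of degree at most $2d$ that is positive semidefinite on $\mathbb R$ equals $\sum_ig_ig_i^\top$ for some real vector polynomials $g_i$ of degree at most $d$.*

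**Example 1.** Suppose $\mathcal K=\{v\mid\Lambda(v)\succcurlyeq0\}$, with $\Lambda$ linear and of order $m$. Take $A=\mathbb R^m$, $a\diamond b=(ab^\top+ba^\top)/2$ and $\iota=\Lambda$. Proposition 2 gives $\alpha_d(\mathcal K)\le m$ for all $d$. This is the construction of [20]. □

The algebras we construct will consist of vector-valued functions. Choose a finite or countable set $Z$ of linear functionals such that

$$\mathcal K=\{v\mid\langle z,v\rangle\ge0\text{ for all }z\in Z\}.$$

Let $W$ be a finite dimensional space of maps from $Z$ to a Euclidean space $H$. We say that $p$ is *$W$-SOS* if there are finitely many polynomials $g_i$ with coefficients in $W$ such that

$$\langle z,p(t)\rangle=\sum_i\|g_i(z,t)\|^2\qquad(z\in Z,\ t\in\mathbb R).$$

If $\deg p\le2e$, then $\deg g_i\le e$. Factoring the Gram matrix then shows that $(e+1)\dim W$ squares suffice.

The pointwise inner product makes $W$ a formally real algebra. Put $(\iota v)(z)=\langle z,v\rangle$, and let $B$ be the span of $\iota E$ and the products. Then $\iota^{-1}(\Sigma_\diamond)\subseteq\mathcal K$. So if every element of $\mathcal P_{\mathcal K,2e}[t]$ is $W$-SOS, then $\alpha_e(\mathcal K)\le\dim W$.

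## 3 From Semidefinite Representations to Tensor Product Algebras

We state the reduction for two nested cones, so that it also applies to approximations.

**Theorem 3.** *Let $\mathcal K'\subseteq\mathcal K$ be closed convex cones, and let $Z$ define $\mathcal K$ as above. Suppose that $C\subseteq\mathcal P_{\mathcal K,\Delta,2d}[t]$ is SD-representable and contains a positive multiple of each element of $\mathcal P_{\mathcal K',2d}[t]$. Then there are spaces $W_0\supseteq W_1\supseteq\dots\supseteq W_d$ of maps from $Z$ to a Euclidean space such that*

1. *$\sum_{k=0}^d\dim W_k\le\operatorname{sd}(C)$;*
2. *for $0\le k\le d$, every element of $\mathcal P_{\mathcal K',2(d-k)}[t]$ is $W_k$-SOS.*

*Proof. Step 1: factorization.* Take a representation (2) of least order $r$. Restrict $y$ to the affine hull of the feasible set, and choose $y_0$ in the relative interior of that set. The kernel of $F(y_0)$ lies in the kernel of every feasible $F(y)$, and hence of every $F(y)$. Deleting this common kernel, we may assume $F(y_0)\succ0$.

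Fix $z\in Z$ and $t\in\Delta$. The affine function $y\mapsto\langle z,\pi(y)(t)\rangle$ is nonnegative on the feasible set. Its minimum there is $0$, because $0\in C$. By conic duality [7] there is an $r\times r$ matrix $R$ with

$$\langle z,\pi(y)(t)\rangle=\operatorname{tr}\big(R^\top R\,F(y)\big)\quad\text{for all }y. \tag{4}$$

For fixed $z$, this is a semialgebraic condition on $(t,R)$. We may therefore choose $R=R(z,t)$ semialgebraic in $t$, and thus analytic outside a finite set [8]. Call an interior point of $\Delta$ *regular* if all the functions $R(z,\cdot)$ are analytic there. Only countably many points are not regular.

Writing a feasible $F(y)$ as a sum of $r$ matrices $v_iv_i^\top$ and rescaling, we obtain for each $p\in\mathcal P_{\mathcal K',2d}[t]$ vectors $v_1,\dots,v_r\in\mathbb R^r$ with

$$\langle z,p(t)\rangle=\sum_{i=1}^r\|R(z,t)v_i\|^2\qquad(z\in Z,\ t\in\Delta). \tag{5}$$

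*Step 2: the nested spaces.* Let $R^{(j)}$ denote the $j$th derivative in $t$. For regular $t$ and $k\ge0$, put

$$V_k(t)=\{v\in\mathbb R^r\mid R^{(j)}(z,t)v=0\text{ for all }z\in Z,\ j<k\}.$$

Choose a regular point $\tau$ that minimizes $\sum_{k\le d}\dim V_k(\tau)$, and write $V_k=V_k(\tau)$. For all $k\ge0$ define

$$W_k=\{z\mapsto R^{(k)}(z,\tau)v\mid v\in V_k\}.$$

Then $W_k\simeq V_k/V_{k+1}$, which proves assertion 1.

For each $k\le d$, select $r-\dim V_k$ of the scalar equations defining $V_k(t)$ that are independent at $\tau$. Near $\tau$ these equations are analytic and remain independent. Their solution space $\widetilde V_k(t)$ thus has dimension $\dim V_k$, and it contains $V_k(t)$ when $t$ is regular. By the choice of $\tau$, we have $\widetilde V_k(t)=V_k(t)$ for all $k\le d$ and all regular $t$ near $\tau$.

Let $k<d$ and $v\in V_{k+1}$. The orthogonal projection $v(t)$ of $v$ onto $\widetilde V_{k+1}(t)$ is analytic near $\tau$. For $j\le k$ we have $R^{(j)}(z,t)v(t)=0$ at all regular points near $\tau$. These points accumulate at $\tau$, so differentiation gives

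$$R^{(j+1)}(z,\tau)v+R^{(j)}(z,\tau)v'(\tau)=0\qquad(z\in Z,\ j\le k).$$

For $j<k$ the first term vanishes, and so $v'(\tau)\in V_k$. The case $j=k$ now shows that $W_{k+1}\subseteq W_k$.

*Step 3: passage to a vanishing scale.* Let $M_k$ be the orthogonal complement of $V_{k+1}$ in $V_k$. Only finitely many $M_k$ are nonzero. Their sum $M$ is the orthogonal complement of $V_\infty=\bigcap_kV_k$. For $w=\sum_kw_k$ with $w_k\in M_k$, define

$$G_\eta(z,s)w=R(z,\tau+\eta s)\sum_k\eta^{-k}w_k,\qquad G_0(z,s)w=\sum_k\frac{s^k}{k!}R^{(k)}(z,\tau)w_k.$$

By Taylor's theorem, $G_\eta(z,s)\to G_0(z,s)$ as $\eta\downarrow0$, for each fixed $(z,s)\in Z\times\mathbb R$.

Let $p\in\mathcal P_{\mathcal K',2d}[t]$. The polynomial $p((t-\tau)/\eta)$ belongs to the same cone, so (5) applies to it. By analyticity, $R(z,t)$ annihilates $V_\infty$ for $t$ in a neighborhood of $\tau$ that may depend on $z$. Discard the components of the $v_i$ in $V_\infty$, and multiply their components in $M_k$ by $\eta^k$. This gives vectors $w_{i,\eta}\in M$, independent of $(z,s)$, such that

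$$\langle z,p(s)\rangle=\sum_{i=1}^r\|G_\eta(z,s)w_{i,\eta}\|^2 \tag{6}$$

for each $(z,s)$ and all $\eta$ below a positive threshold depending on $(z,s)$.

The maps $G_0(z,s)$ have no common kernel in $M$. Hence there is a finite set of pairs $(z,s)$ over which $\sum\|G_0(z,s)w\|^2$ is a positive definite form on $M$. The corresponding forms for $G_\eta$ are uniformly positive definite for small $\eta$. By (6), the vectors $w_{i,\eta}$ stay bounded. Passing to a convergent subsequence, we obtain

$$\langle z,p(s)\rangle=\sum_{i=1}^r\|g_i(z,s)\|^2\qquad(z\in Z,\ s\in\mathbb R),$$

where $g_i$ is a polynomial in $s$ whose coefficient of $s^j$ lies in $W_j$.

Finally, let $p(s)=s^{2k}\tilde p(s)$ with $\tilde p\in\mathcal P_{\mathcal K',2(d-k)}[t]$. Comparing the lowest and the highest terms shows that only the powers $s^k,\dots,s^d$ occur in $g_i$. Their coefficients lie in $W_k$, by Step 2. Dividing by $s^{2k}$ proves assertion 2. □

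**Theorem 4.** *For every closed convex cone $\mathcal K\subseteq E$ and every $d\ge0$,*

$$\sum_{e=0}^d\alpha_e(\mathcal K)\ \le\ \operatorname{sd}\big(\mathcal P_{\mathcal K,2d}[t]\big)\ \le\ (d+1)\,\alpha_d(\mathcal K).$$

*In particular, $\mathcal P_{\mathcal K,2d}[t]$ is SD-representable if and only if some algebra certifies $\mathcal K$ in degree $2d$. Moreover,*

$$\lim_{d\to\infty}\frac{\operatorname{sd}(\mathcal P_{\mathcal K,2d}[t])}{d+1}=\sup_d\alpha_d(\mathcal K),$$

*which is an integer or $\infty$.*

*Proof.* The upper bound is (3). For the lower bound we may assume that $C=\mathcal P_{\mathcal K,2d}[t]$ is SD-representable. Theorem 3 with $\mathcal K'=\mathcal K$ then gives $\alpha_{d-k}(\mathcal K)\le\dim W_k$. The limit follows because $\alpha_d$ is nondecreasing. □

## 4 Cones Defined by 0/1 Vectors

The substitution $x_i\mapsto2x_i-1$ changes $\mathcal K_X$ by a linear isomorphism, so we work with $X\subseteq\{-1,1\}^n$, where $n\ge1$. We take $Z=X$, with $x$ standing for the functional $q_0-\langle x,q\rangle$. For $\kappa\ge1$, put

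$$\mathcal L_\kappa=\{(q_0,q)\mid\kappa\|q\|_1\le q_0\}\subseteq\mathcal K_X.$$

For $S\subseteq\{1,\dots,n\}$, let $\chi_S(x)=\prod_{i\in S}x_i$.

### 4.1 Polynomials that force multiplication

If $\|u_0+u_1t\|^2=1+2x_1t+t^2$ and $x_1=\pm1$, then $u_1=x_1u_0$. The next lemma links many such identities in one polynomial, by placing them at widely separated scales of $t$.

**Lemma 5.** *Let $W$ be a space of maps $X\to H$ such that every element of $\mathcal P_{\mathcal L_\kappa,2e}[t]$ is $W$-SOS. Let $0\le\ell\le e$, and let $i_1,\dots,i_\ell\in\{1,\dots,n\}$, with repetitions allowed. Then for some $N$ there are $u_0,\dots,u_\ell\in W^N$, viewed as maps $X\to H^N$, such that for all $x\in X$*

$$\|u_j(x)\|=1\quad(0\le j\le\ell),\qquad\langle u_{j-1}(x),u_j(x)\rangle=x_{i_j}/\kappa\quad(1\le j\le\ell).$$

*In particular, if $\kappa=1$, then $u_j=x_{i_1}\cdots x_{i_j}u_0$.*

*Proof.* For $0<\varepsilon<1$, put $y_j=\varepsilon^{j^2}t^j$ for $0\le j\le\ell$, and $q_0=\sum_jy_j^2$. If $j\ge i+2$, then

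$$|y_iy_j|=\varepsilon^{2(j-i-1)}|y_{i+1}y_{j-1}|\le\varepsilon^2q_0.$$

There are at most $\ell^2$ ordered pairs with $|i-j|\ge2$. Thus, for every real $t$,

$$0\le\Big(\sum_j(-1)^j|y_j|\Big)^2\le(1+\ell^2\varepsilon^2)q_0-2\sum_{j=1}^\ell|y_{j-1}y_j|.$$

Let $c=(1+\ell^2\varepsilon^2)^{-1}$ and $q_i=-\frac{2c}{\kappa}\sum_{j:\,i_j=i}y_{j-1}y_j$. The last inequality shows that $(q_0,q)\in\mathcal P_{\mathcal L_\kappa,2\ell}[t]$. With $N=(\ell+1)\dim W$, we therefore have

$$\sum_{j=0}^\ell y_j^2+\frac{2c}\kappa\sum_{j=1}^\ell x_{i_j}y_{j-1}y_j=\Big\|\sum_{j=0}^\ell u_j(x)y_j\Big\|^2$$

for some $u_j\in W^N$ depending on $\varepsilon$. Set $u_j=0$ outside the range $0\le j\le\ell$. Comparing the coefficients of $t^{2j}$ and of $t^{2j-1}$ gives, at every $x$,

$$\|u_j\|^2+2\sum_{h\ge1}\varepsilon^{2h^2}\langle u_{j-h},u_{j+h}\rangle=1,$$

$$\langle u_{j-1},u_j\rangle+\sum_{h\ge1}\varepsilon^{2h(h+1)}\langle u_{j-1-h},u_{j+h}\rangle=\frac{c\,x_{i_j}}\kappa.$$

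By the first identity, $\mu=\max_{j,x}\|u_j(x)\|^2$ satisfies $\mu\le1+\ell\varepsilon^2\mu$. So the $u_j$ stay bounded in the finite dimensional space $W^N$ as $\varepsilon\downarrow0$. Any limit point satisfies the required equations. The last assertion is the case of equality in the Cauchy–Schwarz inequality. □

### 4.2 A dimension bound

A subset of a finite group $G$ that contains a translate of every $(k+1)$-tuple has at least $|G|^{k/(k+1)}$ elements, by counting; see [3]. We need an analogue for arbitrary spaces of vector-valued functions.

**Lemma 6.** *Let $X\subseteq\{-1,1\}^n$ be nonempty, let $W$ be a space of maps $X\to H$, and let $k\ge0$. Suppose that for all $S_1,\dots,S_k$ and every $x\in X$, some element of*

$$W\cap\chi_{S_1}W\cap\dots\cap\chi_{S_k}W$$

*is nonzero at $x$. Then $\dim W\ge|X|^{k/(k+1)}$.*

*Proof.* Let $m=\dim W$. Choose a nonempty $T\subseteq X$ that minimizes $\beta=\dim(W|_T)/|T|$. Then $\beta\le m/|X|$, and $W|_T$ satisfies the hypothesis on $T$. Fix a basis of $W|_T$, and let $J_x$ be the matrix of evaluation at $x$, in orthonormal coordinates on $H$. For $\lambda\in\mathbb R^T$ define

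$$D(\lambda)=\sum_{x\in T}\exp(\lambda_x)J_x^\top J_x\succ0,\qquad\phi(\lambda)=\log\det D(\lambda)-\beta\sum_{x\in T}\lambda_x.$$

We claim that $\phi$ is bounded below. Number the points of $T$ so that $\lambda_1\ge\dots\ge\lambda_{|T|}$. Let $m_i$ be the dimension of the restriction of $W$ to the first $i$ points, with $m_0=0$. Then $m_i\ge\beta i$, with equality for $i=|T|$. Stack the matrices $J_i$, and choose a basis of the row space greedily. It contains $m_i-m_{i-1}$ rows of $J_i$. Let $\gamma>0$ be the smallest nonzero square of a maximal minor of the stacked matrix, a number independent of the ordering. The Cauchy–Binet formula and summation by parts give

$$\phi(\lambda)-\log\gamma\ \ge\ \sum_i(m_i-m_{i-1}-\beta)\lambda_i=\sum_{i<|T|}(m_i-\beta i)(\lambda_i-\lambda_{i+1})\ \ge\ 0.$$

Fix $\delta>0$. By the claim, $\phi(\lambda)+\delta\sqrt{1+\|\lambda\|^2}$ attains its minimum. At a minimizer $\|\nabla\phi\|\le\delta$, so

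$$\operatorname{tr}\big(\exp(\lambda_x)J_xD(\lambda)^{-1}J_x^\top\big)\le\beta+\delta\qquad(x\in T). \tag{7}$$

Let $U\subseteq H^T$ be obtained from $W|_T$ by multiplying the value at each $x$ by $\exp(\lambda_x/2)$. This rescaling commutes with multiplication by $\chi_S$, so $U$ still satisfies the hypothesis. The positive semidefinite matrices in (7) are the diagonal blocks of the orthogonal projection $\Pi_U$ onto $U$.

Since $\sum_S\chi_S(x)\chi_S(x')=0$ for $x\ne x'$, the average of $\Pi_{\chi_SU}=\chi_S\Pi_U\chi_S$ over all $S$ is the block diagonal part of $\Pi_U$. By (7), it is at most $(\beta+\delta)I$. For any subspace $Y\subseteq H^T$ we have

$$\dim(Y\cap\chi_SU)\le\operatorname{tr}(\Pi_Y\Pi_{\chi_SU}).$$

Averaging shows that some $S$ satisfies $\dim(Y\cap\chi_SU)\le(\beta+\delta)\dim Y$.

Starting with $Y=U$, apply this $k$ times. The resulting intersection is nonzero by hypothesis, so $1\le m(\beta+\delta)^k$. Letting $\delta\downarrow0$ gives $1\le m(m/|X|)^k$. □

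### 4.3 The lower bound

Define

$$b(X,d)=\sum_{e=0}^d\Big\lceil|X|^{\,1-1/(1+\lfloor e/n\rfloor)}\Big\rceil.$$

**Proposition 7.** *Let $X\subseteq\{-1,1\}^n$ be nonempty. If $C\subseteq\mathcal P_{\mathcal K_X,\Delta,2d}[t]$ contains a positive multiple of each element of $\mathcal P_{\mathcal L_1,2d}[t]$, then $\operatorname{sd}(C)\ge b(X,d)$.*

*Proof.* Assume $\operatorname{sd}(C)<\infty$, and apply Theorem 3 with $\mathcal K'=\mathcal L_1$. Fix $e\le d$, and put $W=W_{d-e}$ and $k=\lfloor e/n\rfloor$.

Given $S_1,\dots,S_k$, list in turn the elements of $S_1,\ S_1\triangle S_2,\ \dots,\ S_{k-1}\triangle S_k$. This sequence has length at most $kn\le e$. Lemma 5 gives a nowhere vanishing $u_0\in W^N$ with $\chi_{S_i}u_0\in W^N$ for all $i$. Its $N$ components lie in $W\cap\chi_{S_1}W\cap\dots\cap\chi_{S_k}W$, and at each $x$ one of them is nonzero. Lemma 6 gives $\dim W_{d-e}\ge\lceil|X|^{k/(k+1)}\rceil$. Now sum over $e$. □

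**Theorem 8.** *Let $X$ be a nonempty subset of $\{0,1\}^n$ or of $\{-1,1\}^n$. For every $d\ge0$ and every interval $\Delta$ with nonempty interior,*

$$b(X,d)\le\operatorname{sd}\big(\mathcal P_{\mathcal K_X,\Delta,2d}[t]\big)\le\begin{cases}(d+1)|X|&\text{if }\Delta=\mathbb R,\\(2d+1)|X|&\text{otherwise.}\end{cases}$$

*Furthermore:*

1. *$b(X,d)\ge\sqrt{|X|}$ if $d\ge n$;*
2. *$b(X,d)\ge(1-2n/\sqrt{d+1})(d+1)|X|$;*
3. *for fixed $X$, the difference $(d+1)|X|-b(X,d)$ is bounded as $d\to\infty$.*

*Proof.* The lower bound follows from Proposition 7. For the upper bound, impose the nonnegativity of $q_0-\langle x,q\rangle$ separately for each $x$. Each condition has order $d+1$ on $\mathbb R$. On a bounded interval or a half-line it has order $2d+1$, by the Lukács–Markov theorem [20, Proposition 19].

The term $e=n$ proves assertion 1. All terms with sufficiently large $e$ equal $|X|$, which proves assertion 3.

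For assertion 2, put $\theta=n/\sqrt{d+1}$. We may assume $\theta<1/2$. Since $|X|\le2^n$ and $1+\lfloor e/n\rfloor\ge(e+1)/n$, the term with index $e$ is at least $|X|\,2^{-n^2/(e+1)}$. At least $(1-\theta)(d+1)$ indices satisfy $e+1\ge\theta(d+1)$. Each of them contributes at least $2^{-\theta}|X|\ge(1-\theta)|X|$. Finally, $(1-\theta)^2\ge1-2\theta$. □

## 5 Approximate Representations and Additional Cones

### 5.1 Pointwise relative error

For the $\ell_1$ cone, Lemma 5 also gives bounds for approximations, and for degrees $d<n$.

**Theorem 9.** *Let $k$ be an integer with $1\le k\le\min(n,d)$, and let $0\le\delta\le1/(2k^2)$. If $\mathcal P_{\mathcal L_{1+\delta},2d}[t]\subseteq C\subseteq\mathcal P_{\mathcal L_1,\Delta,2d}[t]$, then*

$$\operatorname{sd}(C)\ge\frac12\Bigg(\sum_{j=0}^k\binom nj\Bigg)^{1/2}.$$

*In particular, $\operatorname{sd}(C)\ge2^{n/2-1}$ if $d\ge n$ and $\delta\le1/(2n^2)$.*

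*Proof.* Let $X=\{-1,1\}^n$, so that $\mathcal K_X=\mathcal L_1$. Suppose $r=\operatorname{sd}(C)$ is finite, and take $W=W_0$ from Theorem 3 with $\mathcal K'=\mathcal L_{1+\delta}$. The functions $x\mapsto\langle w(x),w'(x)\rangle$, for $w,w'\in W$, span a space $B$ of dimension at most $r^2$.

Define $\theta\in[0,\pi/2)$ by $\sec\theta=1+\delta$. Then $\theta^2/2\le\delta$, so $k\theta\le1$. For a set $S=\{i_1,\dots,i_\ell\}$ of size $\ell\le k$, take $u_0,\dots,u_\ell$ from Lemma 5. At every $x$, consecutive members of the sequence of unit vectors $x_{i_1}\cdots x_{i_j}u_j(x)$ make the angle $\theta$. By the triangle inequality on the sphere, the function $f_S=\langle u_0,u_\ell\rangle\in B$ satisfies

$$\tfrac12\le\cos1\le\chi_Sf_S\le1.$$

In $L^2$ of the uniform probability measure on $X$, the projection of $\chi_S$ onto $B$ therefore has norm at least $1/2$. The $\chi_S$ form an orthonormal basis, so the squared norms of all their projections add up to $\dim B$. Hence $r^2\ge\frac14\sum_{j\le k}\binom nj$. □

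With $\delta=0$, this shows that the least order is superpolynomial in $n$ whenever $d=d(n)\to\infty$, however slowly.

### 5.2 Second order, exponential and power cones

Suppose that (2) is supplemented by finitely many constraints $F_l(y)\in\mathcal Q_l$. Here each $F_l$ is affine, and each $\mathcal Q_l\subseteq\mathbb R^3$ is a closed convex cone definable, with parameters, in the real field with exponentiation. This covers linear inequalities, exponential cones and three-dimensional power cones. It also covers second order cones of all dimensions, which can be built from three-dimensional ones.

**Theorem 10.** *Let $X$ and $\Delta$ be as in Theorem 8, and let $d\ge2$. In every such representation of $\mathcal P_{\mathcal K_X,\Delta,2d}[t]$, the LMI has order at least $b(X,d-2)$, regardless of the number of additional constraints.*

*Proof.* We modify the proof of Theorem 3. In Step 1, also replace $\mathcal Q_l$ by its smallest face containing $F_l(y_0)$. This face contains $F_l(y)$ for all feasible $y$, and $F_l(y_0)$ lies in its relative interior. Conic duality now adds terms $\mu_l(z,t)F_l(y)$ to (4), where each $\mu_l(z,t)$ is a $1\times3$ matrix. These terms are nonnegative for feasible $y$. By definable choice [9], we may take $R$ and the $\mu_l$ definable in $t$. They are then analytic outside a finite set [10].

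Apply Step 2 to $R$ and to all the $\mu_l$ at a common point $\tau$. Choose $\tau$ to minimize the total dimension of all their kernel spaces with indices at most $2d$. Besides the $W_k$, this gives for each $l$ spaces $W^l_0\supseteq\dots\supseteq W^l_{2d}$ of total dimension at most three. Consequently $W^l_j=0$ for $3\le j\le2d$.

In Step 3, each additional term lies between $0$ and $\langle z,p(s)\rangle$. The boundedness argument therefore applies to its rescaled vector as well. In the limit,

$$\langle z,p(s)\rangle=\sum_i\|g_i(z,s)\|^2+\sum_lh_l(z,s),$$

where $h_l$ is a nonnegative polynomial in $s$ whose coefficient of $s^j$ lies in $W_j^l$. Since $h_l\le\langle z,p(s)\rangle$, its degree is at most $2d$, and hence at most two. If $s^4$ divides $p$, the same inequality forces $h_l=0$.

Thus assertion 2 of Theorem 3 remains true for $2\le k\le d$. The proof of Proposition 7 then applies to all $e\le d-2$. □

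## 6 Further applications

### 6.1 Curves in the $\ell_1$ ball

Take $X=\{-1,1\}^n$ in Theorem 8. The constraint $\sum_i|q_i(t)|\le q_0(t)$ on $\Delta$ needs order at least $2^{n/2}$ when $d\ge n$. On $\mathbb R$, its least order is asymptotic to $(d+1)2^n$ as $d/n^2\to\infty$.

Yet for rational data the constraint can be tested in polynomial time. The nonzero $q_i$ have at most $2nd$ real roots in total, so at most $2nd+1$ sign vectors are relevant. These can be found, and the corresponding univariate inequalities checked, by standard algorithms [6].

A constant right-hand side does not remove the difficulty. Let

$$D=\Big\{q\in(\mathbb R^{n+1})_{2d}[t]\ \Big|\ \sum_{i=1}^{n+1}|q_i(t)|\le1\text{ for all }t\in[0,1]\Big\}.$$

The image of $D$ under $q\mapsto(1-q_{n+1},q_1,\dots,q_n)$ lies in $\mathcal P_{\mathcal L_1,[0,1],2d}[t]$. It contains every element of that cone with $q_0\le1$ on $[0,1]$. Proposition 7 gives $\operatorname{sd}(D)\ge b(X,d)$.

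### 6.2 Eigenvalues of polynomial matrix pencils

Semidefinite programming was proposed for eigenvalue problems on polynomial pencils in [20, Section 7.2], without a size estimate. We consider bounds that must hold for all values of the parameter. Write $\lambda_{[i]}$ for the $i$th largest eigenvalue.

**Corollary 11.** *Let $1\le k\le n$. Let $C$ be the set of pairs $(c,M)$, where $c\in\mathbb R$ and $M$ is a real symmetric $n\times n$ matrix polynomial of degree at most $2d$, such that $\sum_{i\le k}\lambda_{[i]}(M(t))\le c$ for all real $t$. Then*

$$\Big(1-\frac{2n}{\sqrt{d+1}}\Big)(d+1)\binom nk\le\operatorname{sd}(C)\le(d+1)\binom nk,$$

*and $\operatorname{sd}(C)\ge\binom nk^{1/2}$ if $d\ge n$.*

*Proof.* Let $X$ consist of the 0/1 vectors with exactly $k$ ones. The preimage of $C$ under $(q_0,q)\mapsto(0,\operatorname{Diag}(q)-q_0I/k)$ is $\mathcal P_{\mathcal K_X,2d}[t]$. This gives the lower bounds.

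Let $M^{[k]}$ be the $k$th additive compound of $M$, that is, its action as a derivation on $\bigwedge^k\mathbb R^n$. This symmetric matrix has order $\binom nk$ and depends linearly on $M$. Its eigenvalues are the sums of $k$ eigenvalues of $M$ with distinct indices. So $C$ is defined by $cI-M^{[k]}(t)\succcurlyeq0$ on $\mathbb R$, and Proposition 2 gives the upper bound. □

The same bounds, with $2^n$ in place of $\binom nk$, hold for the nuclear norm constraint $\|M(t)\|_*\le q_0(t)$ on symmetric matrices. Diagonal matrices give the lower bounds. The upper bound comes from the conditions $(q_0+\operatorname{tr}M)I-2M^{[k]}\succcurlyeq0$ for $0\le k\le n$.

### 6.3 Parametric combinatorial optimization

Let $X$ consist of the incidence vectors of the feasible solutions of a combinatorial problem on $n$ elements. Membership in $\mathcal P_{\mathcal K_X,\Delta,2d}[t]$ says that $q_0(t)$ bounds the optimal value for the weights $q(t)$ throughout $\Delta$.

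For constant weights, compact linear formulations exist for spanning trees [17], for assignments, and for source-sink paths in acyclic networks. For polynomial weights on $\mathbb R$ and $d/n^2\to\infty$, Theorem 8 shows that the least order divided by $d+1$ is asymptotic to the number of feasible solutions. This number is $v^{v-2}$ for spanning trees of the complete graph on $v$ vertices, and $v!$ for $v\times v$ assignments. The path case covers a deadline on a project whose task durations depend polynomially on one uncertain quantity.

## 7 Conclusion and Further research

Every semidefinite representation of the polynomial curves in a closed convex cone gives rise to a certifying algebra. For cones defined by 0/1 vectors and large degree, this algebra needs one dimension for each vector, however small a formulation the cone itself may have.

These results concern exact representations and pointwise relative error. They do not exclude small formulations with additive error on a bounded interval, which can be obtained by sampling $t$.

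Three questions remain open. On bounded intervals, the asymptotic upper and lower bounds of Theorem 8 differ by a factor of two. For fixed $d\ge1$, we do not know whether the $\ell_1$ constraint has representations of order polynomial in $n$. Finally, Example 1 shows that $\sup_d\alpha_d(\mathcal K)$ is finite when $\mathcal K$ is defined by an LMI without auxiliary variables, and we do not know whether the converse holds.

## References

[1] A. A. Ahmadi and B. El Khadir, *Time-varying semidefinite programs*, arXiv:1808.03994.

[2] F. Alizadeh, *Interior point methods in semidefinite programming with applications to combinatorial optimization*, SIAM J. Optim. **5** (1995), 13–51.

[3] N. Alon, B. Bukh, and B. Sudakov, *Discrete Kakeya-type problems and small bases*, Israel J. Math. **174** (2009), 285–301.

[4] G. Averkov, *Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization*, SIAM J. Appl. Algebra Geom. **3** (2019), 128–151.

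[5] F. Barthe, *On a reverse form of the Brascamp–Lieb inequality*, Invent. Math. **134** (1998), 335–361.

[6] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[7] A. Ben-Tal and A. Nemirovski, *Lectures on Modern Convex Optimization*, SIAM, 2001.

[8] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[9] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[10] L. van den Dries and C. Miller, *On the real exponential field with restricted analytic functions*, Israel J. Math. **85** (1994), 19–56.

[11] H. Fawzi, *The set of separable states has no finite semidefinite representation except in dimension $3\times2$*, arXiv:1905.02575.

[12] J. Forster, *A linear lower bound on the unbounded error probabilistic communication complexity*, J. Comput. System Sci. **65** (2002), 612–625.

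[13] J. Gouveia, P. A. Parrilo, and R. R. Thomas, *Lifts of convex sets and cone factorizations*, Math. Oper. Res. **38** (2013), 248–264.

[14] L. Kapelevich, C. Coey, and J. P. Vielma, *Sum of squares generalizations for conic sets*, Math. Program. (2022); arXiv:2103.11499.

[15] P. K. Kothari and A. D. Lin, *Exponential lower bounds on semidefinite programming relaxations for CSPs*, arXiv:2612.02300.

[16] J. R. Lee, P. Raghavendra, and D. Steurer, *Lower bounds on the size of semidefinite programming relaxations*, Proc. STOC 2015, 567–576.

[17] R. K. Martin, *Using separation algorithms to generate mixed integer model reformulations*, Oper. Res. Lett. **10** (1991), 119–128.

[18] Yu. Nesterov, *Squared functional systems and optimization problems*, High Performance Optimization, Kluwer, 2000, 405–440.

[19] OpenAI, *Exponential PSD rank of positively shifted matching matrices*, preprint, October 2026, github.com/openai/math.

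[20] D. Papp and F. Alizadeh, *Semidefinite characterization of sum-of-squares cones in algebras*, RUTCOR Research Report RRR 14-2011, 2011.

[21] C. Scheiderer, *Spectrahedral shadows*, SIAM J. Appl. Algebra Geom. **2** (2018), 26–44.

[22] O. Viro, *Patchworking real algebraic varieties*, arXiv:math/0611382.

[23] D. C. Youla, *On the factorization of rational matrices*, IRE Trans. Inform. Theory **7** (1961), 172–189.
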